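\documentclass[1p,number]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{proofstat}{Proof of Theorem \ref{thm:stat}}
\newproof{proofrate}{Proof of Theorem \ref{thm:rate}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\matQ}{\mathbf{Q}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Two-sided reflected Markov additive processes with modulated barriers:
stationary distribution and exact rate of convergence}
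\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Markov additive process with arbitrary jumps, reflected at two finite barriers that are modulated by its finite irreducible background chain. D'Auria and Kella treated the case of Brownian input. Outside one explicit degenerate case, we show that the stationary distribution is the only bounded solution of a system of integro-differential equations. Boundary conditions are imposed only at those barriers from which the input can creep into the interval, and none of them can be dropped. In the same generality we find the exact exponential rate of convergence in total variation from the worst initial state. It is the smaller of the spectral gap of the chain and the decay parameter of the free process killed at the barriers. For nonzero input without negative jumps, the distribution is computed from scale functions and a nonsingular linear system with at most one unknown per state. If in addition no L\'evy component is compound Poisson or zero, the decay parameter is the first positive zero of a determinant.
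\end{abstract}
\end{frontmatter}

\section{Introduction}
When the capacity of a buffer and its permitted backlog react to a random environment, the content is a process reflected at two moving barriers. The paths of such a process are given by an explicit formula of Burdzy, Kang and Ramanan \cite{BKR}, but much less is known about its law. The closest work to ours is that of D'Auria and Kella \cite{DK}, where the input is a Brownian motion whose parameters and barriers are all driven by a finite Markov chain. Their main theorem characterizes the stationary distribution by a system of differential equations with two boundary conditions per state. They solve it, for nonzero asymptotic drift, by matching solutions across subintervals. Modulated barriers also arise as optimal dividend strategies \cite{NPY,Noba}, where the object of interest is a value function.

The theory is more developed for constant barriers. By the duality of Siegmund \cite{Siegmund}, the stationary distribution is then an exit probability; see \cite{AAGP} for L\'evy input and \cite{AP} for Markov additive input. Explicit results for Markov-modulated Brownian motion are in \cite{Ivanovs,DIKM}, and the law at an exponential time was recently found in \cite{MRS} for Markov additive input with one-sided jumps. As for convergence to stationarity, Glynn and Wang \cite{GW} obtained the exact asymptotics for Brownian motion in an interval. Lund, Meyn and Tweedie \cite{LMT} derived rates for stochastically ordered processes from the hitting time of the lowest state. We know of no description of the stationary law for modulated barriers and general jumps. Nor do we know of an exact rate for general L\'evy input, even without modulation.

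Here the environment is a finite irreducible chain, the barriers are finite, and the input is an arbitrary Markov additive process. There are no assumptions on moments, drift, densities or the sign of the jumps. We exclude only a degenerate case, which is precisely the case in which the stationary distribution is not unique.

Theorem~\ref{thm:stat} extends the characterization of \cite{DK} to this setting and identifies the boundary conditions. In a state with distinct barriers, a condition is needed at the lower barrier if and only if the L\'evy component of that state creeps upward, and at the upper barrier if and only if it creeps downward. These boundary values parametrize all bounded solutions of the equations. Theorem~\ref{thm:rate} gives the exact exponential rate of convergence in total variation from the worst initial state. For nonzero input without negative jumps, Theorem~\ref{thm:comp} computes the distribution, for any asymptotic drift. Theorem~\ref{thm:det} computes the rate if moreover no component is compound Poisson or zero.

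Several of our tools are borrowed. Time reversal is used as in \cite{AP,Ivanovs}. Representing distributional solutions by exit laws is a standard device, see \cite{GKL} for unimodal L\'evy operators, and the role of creeping is suggested by Silverstein's description of harmonic functions on a half-line \cite{Silverstein}. We couple by common input as in \cite{LMT}. The main step towards the rate is to show that this coupling of the levels is efficient, a notion taken from \cite{BK}. The computations rest on Bertoin's analysis of one L\'evy process in an interval \cite{Bertoin97}, and on Volterra equations for scale functions in the manner of \cite{LP}.

Section~\ref{sec:model} sets up the model and its time reversal. Section~\ref{sec:stat} treats the stationary distribution and Section~\ref{sec:rate} the rate of convergence. In Section~\ref{sec:queue} we work out a L\'evy-driven queue whose buffer alternates between two sizes.

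\section{Model}\label{sec:model}
Let $J$ be an irreducible Markov chain on $E=\{1,\dots,N\}$, $N\ge1$, with rate matrix $\matQ=(q_{ij})$ and stationary distribution $\pi$, and put $\pi_*=\min_i\pi_i$. For $i\in E$ let $X_i$ be a real L\'evy process with generator
\[
\cL_i\varphi(z)=\tfrac12\sigma^2(i)\varphi''(z)+\mu(i)\varphi'(z)
+\int\big(\varphi(z+y)-\varphi(z)-y\varphi'(z)1_{\{|y|\le1\}}\big)\,\nu_i(dy).
\]
The input $X$ starts at $0$ and evolves as $X_i$ while $J=i$. When $J$ moves from $i$ to $j$, it makes an independent jump with law $G_{ij}$. We set $G_{ij}=\delta_0$ if $i=j$ or $q_{ij}=0$. This is the general Markov additive process over $J$ \cite[Ch.~XI]{Asmussen}. The pair $(X,J)$ is Feller, hence strong Markov and quasi-left-continuous in its usual filtration $(\cF_t)$. We fix $\lambda>\max_i|q_{ii}|$ and let $J$ move according to the matrix $I+\matQ/\lambda$ at the ticks $e_1<e_2<\cdots$ of a Poisson clock of rate $\lambda$, with $e_0=0$.

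The barriers are real numbers $a(i)\le b(i)$, and
\[
\cE=\{(z,i):a(i)\le z\le b(i)\},\qquad \cD=\{(z,i):a(i)<z<b(i)\}.
\]
For $(z,J(0))\in\cE$, the process $Z$ is the reflection of the free process $Y=z+X$ at the barriers $a(J)$ and $b(J)$. During a sojourn in $i$ it is the usual two-sided Skorohod reflection in $[a(i),b(i)]$, and it is constant if $a(i)=b(i)$. At all times
\begin{equation}\label{eq:jump}
Z(t)=a(J(t))\vee\big(Z(t-)+\Delta X(t)\big)\wedge b(J(t)).
\end{equation}
The pair $(Z,J)$ is Markov on $\cE$, and we call its semigroup $P_t$. Subscripts in $\Pr_{z,i}$, $\Pr_i$ and $\Pr_\pi$ indicate initial conditions.

Put $\alpha(t)=a(J(t))-X(t)$ and $\beta(t)=b(J(t))-X(t)$, and let
\[
A(t)=\sup_{s\le t}\alpha(s),\qquad B(t)=\inf_{s\le t}\beta(s),\qquad
C(t)=\sup_{s\le t}\Big[\alpha(s)\wedge\inf_{s\le u\le t}\beta(u)\Big].
\]
The formula of \cite[Theorem 2.6]{BKR}, applied to $-Y$, reads
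\begin{equation}\label{eq:map}
Z(t)=X(t)+\max\{z\wedge B(t),\,C(t)\}.
\end{equation}
Since $A\wedge B\le C\le A$, there are two cases. If $A(t)\ge B(t)$, then $Z(t)$ does not depend on $z$. If $A(t)<B(t)$, then the processes started at the lower and upper barrier are at $X(t)+A(t)$ and $X(t)+B(t)$.

For $z\in\R$ let $\tau=\inf\{t\ge0:(Y(t),J(t))\notin\cD\}$. Then
\begin{equation}\label{eq:tau}
\{\tau>t\}=\{A(t)<z<B(t)\}\qquad\Pr_{z,i}\text{-a.s.}
\end{equation}
One inclusion is obvious. For the other, apply quasi-left-continuity to the first times at which $Y$ is within $1/n$ of the current barriers or beyond them. Define
\[
p(t)=\sup_{z,i}\Pr_{z,i}(\tau>t),\qquad r(t)=\max_i\Pr_i(A(t)<B(t)).
\]
We have $p\le r$. Both functions are nonincreasing and, by the Markov property, submultiplicative. Hence the \emph{decay parameter}
\[
\gamma=-\lim_{t\to\infty}t^{-1}\log p(t)\in[0,\infty]
\]
exists, and $p(t)\ge e^{-\gamma t}$ for $t>0$.

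Under the dual law $\hat\Pr$, the chain has rates $\hat q_{ij}=\pi_jq_{ji}/\pi_i$ and $X$ evolves as $-X_i$ in state $i$. At a transition from $i$ to $j$, the jump of $-X$ has law $G_{ji}$. The barriers and the rate of the clock are unchanged, and $\hat p,\hat r$ are defined from $\hat\Pr$. Reversing the chain and each L\'evy piece shows that $\big(X((t-s)-)-X(t),J((t-s)-)\big)_{s\le t}$ under $\Pr_\pi$ has the law of $(X(s),J(s))_{s\le t}$ under $\hat\Pr_\pi$. Almost surely there is no jump at time $t$, so
\begin{equation}\label{eq:rev}
\Pr_\pi\big((X(t)+A(t),X(t)+B(t))\in\cdot\,\big)=\hat\Pr_\pi\big((A(t),B(t))\in\cdot\,\big).
\end{equation}
In particular
\begin{equation}\label{eq:rr}
\pi_*\,r(t)\le\hat r(t)\le r(t)/\pi_*.
\end{equation}

Let $\xi$ be a L\'evy process started at $0$ and let $T_x^+=\inf\{t:\xi(t)>x\}$. It \emph{creeps upward} if $\Pr(T_x^+<\infty,\ \xi(T_x^+)=x)>0$ for some $x>0$, and downward if $-\xi$ creeps upward. If $\xi$ creeps upward then, as $x\downarrow0$,
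\begin{equation}\label{eq:creep}
\Pr(T_x^+<\infty,\ \xi(T_x^+)=x)\to1\qquad\text{and}\qquad T_x^+\downarrow T_0^+=0\quad\text{a.s.}
\end{equation}
The first statement is part of \cite[Theorem VI.19]{Bertoin96}. The second follows from the strong Markov property at $T_x^+$ on the event of creeping. We define
\begin{align*}
E^+&=\{i:a(i)<b(i),\ X_i\text{ creeps upward}\},\\
E^-&=\{i:a(i)<b(i),\ X_i\text{ creeps downward}\}.
\end{align*}
These sets can be read from the characteristics. A process with a Gaussian part creeps both ways, and one of bounded variation creeps exactly in the direction of its drift. The remaining case is decided by Vigon's integral test; see \cite{Vigon} and \cite[Theorem 7.11]{Kyprianou}. For Brownian input and distinct barriers, $E^\pm$ are the sets used in \cite{DK}.

Finally, we call the model \emph{degenerate} if every $X_i$ is identically zero and there are $x_i\in(a(i),b(i))$ such that $G_{ij}=\delta_{x_j-x_i}$ whenever $q_{ij}>0$.

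\section{Stationary Distribution}\label{sec:stat}
We begin with existence and uniqueness. Write $\|m\|$ for the total mass of $|m|$, where $m$ is a signed measure on $\cE$. Driving two copies of $Z$ by the same $(X,J)$ and using \eqref{eq:map} gives
\begin{equation}\label{eq:contr}
\|mP_t\|\le r(t)\|m\|\qquad\text{if }m([a(i),b(i)]\times\{i\})=0\text{ for every }i.
\end{equation}

\begin{lemma}\label{lem:exist}
A degenerate model has infinitely many stationary distributions. Any other model has exactly one, and $p,r,\hat p,\hat r$ tend to zero at least exponentially fast.
\end{lemma}

\begin{proof}
In the degenerate case, $(x_{J(t)}+y,J(t))$ is a stationary version of $(Z,J)$ under $\Pr_\pi$ for every small $|y|$.

Suppose that $r\equiv1$. Then for some $i$ we have $A(t)<B(t)$ for all $t$, $\Pr_i$-a.s., and so $X$ is bounded. Its values at the ticks with $J(e_n)=i$ form a bounded random walk, whose steps must vanish. Condition the first step on the sequence of states at the ticks. It becomes a sum of independent terms, each of which must be a.s. constant. The terms are jumps with laws $G_{jk}$ and copies of the $X_j$ at independent exponential times. By irreducibility, each state and each possible transition occurs in some sequence of positive probability.

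It follows that all $X_j$ vanish, that the jumps are deterministic, and that they sum to zero along closed paths through $i$. Thus there are numbers $x_j$ with $x_i=0$ and $G_{jk}=\delta_{x_k-x_j}$ whenever $q_{jk}>0$. Once all states have been visited, $A(t)<B(t)$ says that $\max_j(a(j)-x_j)<\min_j(b(j)-x_j)$. Adding a constant to the $x_j$, we see that the model is degenerate.

In a nondegenerate model we therefore have $r(t_0)<1$ for some $t_0>0$. The decay follows from submultiplicativity and \eqref{eq:rr}. Every stationary law has $J$-marginal $\pi$. By \eqref{eq:contr}, $P_{t_0}$ is a strict contraction of the complete space of laws with this marginal. Its unique fixed point is stationary because the $P_t$ commute.\qed
\end{proof}

Denote the stationary law by $\Pi$, and put $\Pi_i(z)=\Pi((-\infty,z]\times\{i\})$. Let $\cL_i^*$ be the generator of $-X_i$, and write $(G*u)(z)=\int u(z-y)\,G(dy)$. Consider the system
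\begin{equation}\label{eq:sys}
\begin{cases}
\cL_i^*u_i+\sum_{j\in E}q_{ji}\,G_{ji}*u_j=0&\text{on }(a(i),b(i)),\\
u_i=0&\text{on }(-\infty,a(i)),\\
u_i=\pi_i&\text{on }(b(i),\infty),
\end{cases}\qquad i\in E.
\end{equation}
A \emph{bounded solution} is a family of bounded Borel functions that satisfies the first line in the sense of distributions, where $\langle\cL_i^*u,\varphi\rangle=\int u\,\cL_i\varphi\,dz$, and the other two lines a.e. Note that $\cL_i\varphi\in L^1$ for $\varphi\in C_c^\infty$. Solutions that agree a.e. are identified, and their one-sided limits are essential limits. No continuity or monotonicity is assumed.

\begin{theorem}\label{thm:stat}
Suppose that the model is not degenerate.
\begin{enumerate}
\item[(i)] The family $(\Pi_i)$ is the unique bounded solution of \eqref{eq:sys} with
\begin{equation}\label{eq:bc}
u_i(a(i)+)=0\quad(i\in E^+),\qquad u_i(b(i)-)=\pi_i\quad(i\in E^-).
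\end{equation}
\item[(ii)] The $|E^+|+|E^-|$ limits in \eqref{eq:bc} exist for every bounded solution of \eqref{eq:sys}. Each choice of real values for them is attained by exactly one bounded solution. In particular, no condition in \eqref{eq:bc} can be omitted.
\item[(iii)] For every $i$ and almost every $z$,
\begin{equation}\label{eq:dual}
\Pi_i(z)=\pi_i\,\hat\Pr_{z,i}\big(Y(\tau)\ge b(J(\tau))\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For Brownian input with $\sigma(i)>0$ and $a(i)<b(i)$ in all states, part (i) is Theorem 1 of \cite{DK}. The arXiv version of that theorem lists both boundary conditions in every state. When some variances vanish they have to be restricted as in \eqref{eq:bc}, because $\Pi$ can have atoms at the other barriers, as the examples there also show. At the opposite extreme, if each $X_i$ is compound Poisson or symmetric stable of index less than $2$, then \eqref{eq:sys} alone determines $\Pi$.
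\end{remark}

We first solve the problem for a single state. Let $\xi$ be a L\'evy process with generator $\cG$, started at $x$ under $\Pr_x$. Let $T$ be its exit time from a nonempty bounded interval $(a,b)$, and let $f$ be bounded and Borel. For $c=(c_a,c_b)\in\R^2$ let $g_c$ be $0$ on $(-\infty,a)$ and $1$ on $(b,\infty)$, with $g_c(a)=c_a$ and $g_c(b)=c_b$. Put
\[
v_c(x)=\E_x\Big[\int_0^Te^{-\lambda t}f(\xi(t))\,dt+e^{-\lambda T}g_c(\xi(T))\Big],\qquad x\in\R,
\]
where the last term is zero on $\{T=\infty\}$.

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(i)] Let $u$ be bounded and Borel, with $u=0$ a.e. below $a$ and $u=1$ a.e. above $b$. Then $(\lambda-\cG)u=f$ on $(a,b)$ in the sense of distributions if and only if $u=v_c$ a.e. for some $c$.
\item[(ii)] If $\xi$ creeps upward, then $v_c(b-)=c_b$. Otherwise $v_c(x)$ does not depend on $c_b$ for a.e. $x$. The same holds for downward creeping, $v_c(a+)$ and $c_a$.
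\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $v=v_c$ is a solution.} Take $\varphi\in C_c^\infty(a,b)$, and let $\cG^*$ be the generator of $-\xi$. The function $\varphi$ is in the $L^1$-domain of $\cG^*$, so
\begin{equation}\label{eq:weak}
\int v\,(\lambda-\cG^*)\varphi\,dx=\lim_{t\downarrow0}\frac1t\int\varphi(x)\big(v(x)-e^{-\lambda t}\E_xv(\xi(t))\big)\,dx.
\end{equation}
By the Markov property, the difference in the last integral equals
\[
\E_x\int_0^{t\wedge T}e^{-\lambda s}f(\xi(s))\,ds
+\E_x\big[e^{-\lambda T}v(\xi(T))-e^{-\lambda t}v(\xi(t));\,T\le t\big].
\]
Recall that $\Pr_0(\sup_{s\le t}|\xi(s)|\ge\delta)=O(t)$ for each $\delta>0$. Taking for $\delta$ the distance from the support of $\varphi$ to $\{a,b\}$, we get $\Pr_x(T\le t)=O(t)$ uniformly on that support. By this and the continuity of translations in $L^1$, the first term contributes $\int\varphi f\,dx$ to \eqref{eq:weak}.

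For the second term let $0<\eta<\delta/2$, and let $N_\eta$ be the $\eta$-neighborhood of $\{a,b\}$. Suppose that $T\le t$, $|\xi(t)-\xi(T)|<\eta$ and $\xi(t)\notin N_\eta$. Then $\xi(T)$ and $\xi(t)$ are both below $a$ or both above $b$, and $v$ has the same value at the two points. By the strong Markov property,
\[
\Pr_x(T\le t,\ |\xi(t)-\xi(T)|\ge\eta)=O(t^2)
\]
uniformly on the support of $\varphi$. The difference of the discount factors also contributes $O(t^2)$. Finally,
\[
\int|\varphi(x)|\,\Pr_x(\xi(t)\in N_\eta)\,dx\le4\eta\,\|\varphi\|_\infty\,\Pr_0(|\xi(t)|\ge\delta/2)\le K\eta t,
\]
with $K$ independent of $\eta$. Letting $t\downarrow0$ and then $\eta\downarrow0$ shows that the second term contributes nothing to \eqref{eq:weak}.

\emph{Step 2: there are no other solutions.} After subtracting $v_{(0,0)}$ we may assume that $f=0$ and that $u$ vanishes outside $(a,b)$. Let $u_\eps$ be the convolution of $u$ with a smooth probability density supported in $[-\eps,\eps]$. It vanishes outside $[a-\eps,b+\eps]$ and satisfies $(\lambda-\cG)u_\eps=0$ pointwise on $(a+\eps,b-\eps)$. If $T_\eps$ is the exit time from the latter interval, Dynkin's formula gives
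\begin{equation}\label{eq:dynkin}
u_\eps(x)=\E_x\big[e^{-\lambda T_\eps}u_\eps(\xi(T_\eps))\big].
\end{equation}
Let $\eps\downarrow0$ along a sequence for which $u_\eps(a+\eps)$ and $u_\eps(b-\eps)$ converge, and call the limits $c_a$ and $c_b$.

Consider the finite measure $\mathbb M=\int_a^b\Pr_x\,dx$ and the events
\[
\Omega_\eps=\big\{T_\eps<\infty,\ \xi(T_\eps)\in[a-\eps,a+\eps)\cup(b-\eps,b+\eps]\big\}.
\]
Let $O(y)$ be the overshoot of $\xi$ at its first entrance into $[y,\infty)$, with $O(y)=\infty$ if there is no entrance. The substitution $y=b-\eps-x$ gives
\[
\int_{a+\eps}^{b-\eps}\Pr_x\big(T_\eps<\infty,\ b-\eps<\xi(T_\eps)\le b+\eps\big)\,dx
\le\int_0^{b-a}\Pr_0(0<O(y)\le2\eps)\,dy.
\]
The right side tends to zero by dominated convergence. The lower barrier is treated in the same way, so $\mathbb M(\Omega_\eps)\to0$.

By quasi-left-continuity, $T_\eps\uparrow T$, and $\xi(T_\eps)\to\xi(T)$ on $\{T<\infty\}$. If $T=\infty$ or $\xi(T)\notin[a,b]$, the integrand in \eqref{eq:dynkin} therefore tends to zero. If $\xi(T)=b$, then eventually $\xi(T_\eps)\in[b-\eps,b]$, which outside $\Omega_\eps$ forces $\xi(T_\eps)=b-\eps$. The case $\xi(T)=a$ is symmetric. The integrand is bounded, so it converges in $L^1(\mathbb M)$ to
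\[
e^{-\lambda T}\big(c_a1_{\{\xi(T)=a\}}+c_b1_{\{\xi(T)=b\}}\big).
\]
Since $u_\eps\to u$ in $L^1$, we get $u=v_c-v_{(0,0)}$ a.e. This proves (i).

\emph{Step 3: boundary values.} Suppose that $\xi$ creeps upward. By \eqref{eq:creep} and right continuity, $\Pr_x(T\le t,\ \xi(T)=b)\to1$ as $x\uparrow b$, for each $t>0$. Thus $v_c(b-)=c_b$.

Suppose that it does not. On each path, the first entrance time into $[y,\infty)$ equals $T_y^+$ except at the countably many discontinuities of the monotone map $y\mapsto T_y^+$. By Fubini's theorem, $\Pr_0(O(y)=0)=0$ for a.e. $y>0$. Hence $\Pr_x(T<\infty,\ \xi(T)=b)=0$ for a.e. $x$. The argument at $a$ is the same.\qed
\end{proof}

\begin{proofstat}
We start with (ii). Put $F(z,i)=u_i(z)/\pi_i$. The first line of \eqref{eq:sys} becomes
\begin{equation}\label{eq:unif}
(\lambda-\cL_i^*)F(\cdot,i)=\sum_j(\lambda\delta_{ij}+\hat q_{ij})\,G_{ji}*F(\cdot,j).
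\end{equation}
For $c\in\R^{E^+}\times\R^{E^-}$ define $g_c$ on the complement of $\cD$ as follows. At the points $(a(i),i)$, $i\in E^+$, and $(b(i),i)$, $i\in E^-$, it takes the values listed in $c$. Elsewhere $g_c(z,i)=1_{\{z\ge b(i)\}}$.

Apply Lemma~\ref{lem:one} to $\xi=-X_i$ in each state with $a(i)<b(i)$, taking for $f$ the right side of \eqref{eq:unif}. By Fubini's theorem, changing $F$ on a null set changes $f$ and $v_c$ only on null sets. The discount factor $e^{-\lambda t}$ is the probability that $e_1>t$. So a bounded $F$ gives a solution if and only if, for some $c$, it has a version equal to $g_c$ off $\cD$ for which
\begin{equation}\label{eq:tick}
F(z,i)=\hat\E_{z,i}F\big(Y(\tau\wedge e_1),J(\tau\wedge e_1)\big)\qquad\text{for all $i$ and a.e. }z.
\end{equation}
In that case, by Lemma~\ref{lem:one}(ii), $c$ is the vector of limits of $F$ at the barriers that appear in \eqref{eq:bc}.

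By Lemma~\ref{lem:exist}, $\tau$ is finite $\hat\Pr_{z,i}$-a.s. The function
\[
F_c(z,i)=\hat\E_{z,i}\,g_c(Y(\tau),J(\tau))
\]
satisfies \eqref{eq:tick} at every point, by the strong Markov property. Conversely, let $F=g_c$ off $\cD$, and let \eqref{eq:tick} hold outside a null set $\mathcal N\subset\R$. For a.e. $z$, almost surely none of the points $Y(e_n)=z+X(e_n)$ lies in $\mathcal N$. For such $z$, the sequence $F(Y(\tau\wedge e_n),J(\tau\wedge e_n))$ is a bounded $\hat\Pr_{z,i}$-martingale. Letting $n\to\infty$ gives $F(z,i)=F_c(z,i)$. This proves (ii).

Next we show that $(\Pi_i)$ solves \eqref{eq:sys}. The last two lines are clear. Fix $i$ with $a(i)<b(i)$ and $\varphi\in C_c^\infty(a(i),b(i))$, and let $\Phi(z)=\int_z^\infty\varphi(y)\,dy$. Apply It\^o's formula to $\Phi(Z)$ during the sojourns in $i$. The continuous parts of the regulators do not contribute, since $\Phi'$ vanishes at the barriers. The truncation in \eqref{eq:jump} does not affect the value of $\Phi$, since $\Phi$ is constant on each side of the interval. Compensating the jumps, including the transitions of $J$, we see that $\Phi(Z(t))1_{\{J(t)=i\}}$ differs by a martingale from the integral along $(Z,J)$ of the bounded function
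\[
(z,j)\mapsto\delta_{ij}\,\cL_i\Phi(z)+q_{ji}\int\Phi(z+y)\,G_{ji}(dy).
\]
This function thus has mean zero under $\Pi$. Since $\cL_i\Phi(z)=\int_z^\infty\cL_i\varphi(y)\,dy$, Fubini's theorem turns this into the required identity
\[
\int\Pi_i\,\cL_i\varphi\,dz+\sum_jq_{ji}\int(G_{ji}*\Pi_j)\,\varphi\,dz=0.
\]

To verify \eqref{eq:bc}, take a stationary version and $i\in E^+$. On the event $\{Z(1)=a(i),J(1)=i\}$, formula \eqref{eq:map} gives $C(1)\le\alpha(1)<\beta(1)$. Almost surely $X$ and $J$ are continuous at time $1$. For all $s<1$ close to $1$ we then have $\alpha(s)<\inf_{[s,1]}\beta$, and hence $\alpha(s)\le C(1)\le\alpha(1)$. This means that $X(1)-X(s)\le0$. Reversing time, we obtain a copy of $X_i$ that stays nonpositive on an initial interval. By \eqref{eq:creep} this has probability zero, so $\Pi_i(a(i)+)=0$. The condition for $i\in E^-$ follows by changing signs.

Part (i) now follows from (ii). Part (iii) is the formula for $F_c$ with the boundary values \eqref{eq:bc}.\qed
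\end{proofstat}

\subsection{Computing the stationary distribution}\label{sec:comp}
In this subsection $X$ has no negative jumps and is not identically zero. This covers every nonzero Brownian input. The model is then not degenerate, for otherwise $x_j\ge x_i$ whenever $q_{ij}>0$, and irreducibility would give $X\equiv0$. We count the zero process as a subordinator. The set $E^-$ consists of the states with $a(i)<b(i)$ in which $X_i$ is not a subordinator.

Let $\psi_i(\theta)=\log\E e^{-\theta X_i(1)}$. If $X_i$ is not a subordinator, put $w_i(dx)=W_i(x)\,dx$, where $W_i$ is the $\lambda$-scale function. This is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi_i(\theta)-\lambda)$ for large $\theta$, and it is positive on $(0,\infty)$. If $X_i$ is a subordinator, put
\[
w_i(dx)=-\int_0^\infty e^{-\lambda t}\,\Pr(X_i(t)\in dx)\,dt.
\]
In both cases $|w_i|$ has Laplace transform $1/|\psi_i(\theta)-\lambda|$.

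Let $\fB$ be the space of bounded Borel families $u=(u_i)$ that vanish off $\cD$, with norm $\max_i\sup|u_i|/\pi_i$. For any bounded family $u$ and $s\ge0$ define
\begin{align*}
(Su)_i&=\lambda u_i+\sum_jq_{ji}\,G_{ji}*u_j,\\
(\cW u)_i(z)&=-1_{\{a(i)<z<b(i)\}}\int_{[0,z-a(i))}u_i(z-x)\,w_i(dx),\qquad V_s=\cW(S+s).
\end{align*}
Put $H_i=\pi_i1_{[b(i),\infty)}$. For $k\in E^-$ let $\omega^k\in\fB$ have $k$-th component $W_k(z-a(k))$ on $(a(k),b(k))$ and all other components zero, and write $\ell_ku=u_k(b(k)-)$. Finally set
\begin{equation}\label{eq:series}
h=\sum_{n\ge1}V_0^nH,\qquad \phi_s^k=\sum_{n\ge0}V_s^n\omega^k,\qquad
\matM(s)=\big(\ell_i\phi_s^k\big)_{i,k\in E^-}.
\end{equation}
The limit $\ell_i\cW u$ exists for $i\in E^-$ and every bounded $u$. Hence $\ell_ih$ and $\matM(s)$ are defined whenever the series converge in $\fB$. An empty matrix is regarded as invertible, with determinant $1$.

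\begin{theorem}\label{thm:comp}
Suppose that $X$ has no negative jumps and is not identically zero. For $s=0$ the series \eqref{eq:series} converge uniformly at a geometric rate, and $\matM(0)$ is invertible. Almost everywhere,
\[
(\Pi_i)_{i\in E}=H+h+\sum_{k\in E^-}c_k\phi_0^k,\qquad\text{where}\quad
c=\matM(0)^{-1}\big(\pi_i-\ell_ih\big)_{i\in E^-}.
\]
\end{theorem}

\begin{proof}
For $u\in\fB$ let $|u|_\theta$ be the vector with entries $\sup_ze^{-\theta z}|u_i(z)|$. For large $\theta$ we have $|V_su|_\theta\le\matK_s(\theta)|u|_\theta$, where
\begin{equation}\label{eq:K}
\matK_s(\theta)_{ij}=\frac{(\lambda+s)\delta_{ij}+q_{ji}}{|\psi_i(\theta)-\lambda|}\int e^{-\theta y}\,G_{ji}(dy).
\end{equation}
For large $\theta$ the denominator is at least $\lambda$, with equality only if $X_i\equiv0$. The integral is at most $1$, with equality only if $G_{ji}=\delta_0$. So $\matK_0(\theta)$ is entrywise at most the irreducible nonnegative matrix $I+\matQ^\top/\lambda$, and differs from it. By the Perron--Frobenius theorem its spectral radius is less than $1$. The barriers are finite, so $\sum_nV_0^n$ converges geometrically in operator norm on $\fB$.

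Let $R$ act on the $i$-th component as the $\lambda$-resolvent of $-X_i$ killed on leaving $(a(i),b(i))$. We use two classical identities; see \cite{Bertoin97} or \cite[Theorems 8.1 and 8.7]{Kyprianou}. For $k\in E^-$, the $\lambda$-discounted probability that $-X_k$, started at $z$, leaves at the top is $W_k(z-a(k))/W_k(b(k)-a(k))$. The resolvent has density
\[
\frac{W_k(z-a(k))\,W_k(b(k)-y)}{W_k(b(k)-a(k))}-W_k(z-y)1_{\{y\le z\}}.
\]
Both identities are immediate for a pure drift. In subordinator states $R$ agrees with $\cW$ by definition. Therefore
\begin{equation}\label{eq:R}
Ru=\cW u-\sum_{k\in E^-}\frac{\ell_k\cW u}{\ell_k\omega^k}\,\omega^k.
\end{equation}

We claim that, whenever $\sum_nV_s^n$ converges in operator norm,
\begin{equation}\label{eq:fred}
I-R(S+s)\text{ is invertible on }\fB\iff\det\matM(s)\ne0.
\end{equation}
By \eqref{eq:R}, the operator is a finite rank perturbation of the invertible operator $I-V_s$. So it is invertible if and only if it is injective. Again by \eqref{eq:R}, $u$ lies in its kernel if and only if $u=V_su+\sum_kc_k\omega^k$ for some $c$ and $\ell_iu=0$ for all $i\in E^-$. This says that $u=\sum_kc_k\phi_s^k$ with $\matM(s)c=0$. The $\phi_s^k$ are linearly independent, and the claim follows.

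After division by $\pi_i$, the operator $RS$ on $\fB$ is the transition kernel from one tick to the next of the dual process killed at $\tau$. Hence, for every $t$,
\[
\|(RS)^n\|=\sup_{z,i}\hat\Pr_{z,i}(\tau>e_n)\le\hat p(t)+\Pr(e_n\le t).
\]
By Lemma~\ref{lem:exist} these norms tend to zero. So $I-RS$ is invertible, and by \eqref{eq:fred} so is $\matM(0)$.

Write the right side of \eqref{eq:dual} as $H+u$ with $u\in\fB$. For this version \eqref{eq:tick} holds at every point, and it reads
\[
u=RS(H+u)+\sum_{k\in E^-}\frac{\pi_k}{\ell_k\omega^k}\,\omega^k.
\]
By \eqref{eq:R}, $\ell_iu=\pi_i$ for $i\in E^-$, and $u=V_0(H+u)+\sum_kc_k\omega^k$ for some $c$. The last equation gives $u=h+\sum_kc_k\phi_0^k$. Applying $\ell_i$ identifies $c$.\qed
\end{proof}

\section{Rate of convergence}\label{sec:rate}
We return to arbitrary input. Let
\[
d(t)=\sup_{(z,i)\in\cE}\tfrac12\big\|\delta_{(z,i)}P_t-\Pi\big\|
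\]
be the largest total variation distance to stationarity. Let $\gamma_Q$ be the least value of $-\operatorname{Re}\theta$ over the nonzero eigenvalues $\theta$ of $\matQ$, with $\gamma_Q=\infty$ if $N=1$.

\begin{theorem}\label{thm:rate}
Suppose that the model is not degenerate. Then $\rho=\gamma\wedge\gamma_Q$ lies in $(0,\infty]$, and
\[
\lim_{t\to\infty}\frac1t\log d(t)=-\rho.
\]
Moreover $d(t)\ge\frac12\pi_*e^{-\rho t}$ for every $t>0$.
\end{theorem}

Coupling bounds $d$ from above in terms of $r$, the probability that \emph{some} starting point, chosen with knowledge of the path, avoids the barriers. Duality bounds $d$ from below in terms of $\hat p$, for which the starting point is fixed in advance. The next lemma shows that the two exponents agree.

\begin{lemma}\label{lem:eff}
For each of the functions $p,r,\hat p,\hat r$, its logarithm divided by $t$ tends to $-\gamma$.
\end{lemma}

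\begin{proof}
Let $\gamma'=-\lim t^{-1}\log r(t)$, so that $\gamma'\le\gamma$. It suffices to prove that $\gamma'\ge\gamma$. Indeed, the same result then holds for the dual process, and \eqref{eq:rr} links the two.

Fix $m>0$ and divide $(0,km]$ into the blocks $((l-1)m,lm]$, $1\le l\le k$. We first bound the number of blocks over which $A$ increases, meaning that $A(lm)>A((l-1)m)$. Define stopping times $\zeta_0=0$ and
\[
\zeta_{j+1}=\inf\{t\ge\zeta_j+m:\alpha(t)>A(\zeta_j+m)\}.
\]
When these times are finite, right continuity gives $\alpha(\zeta_j)=A(\zeta_j)$. Also $A(\zeta_{j+2})>A(\zeta_j)$, because $A(t)>A(\zeta_j+m)$ for every $t>\zeta_{j+1}$. By dominated convergence,
\[
\eps(\theta):=\max_i\E_i\big[e^{-\theta(A(\zeta_2)-A(0))};\,\zeta_2<\infty\big]\to0
\qquad(\theta\to\infty).
\]
Since $\alpha$ is at its supremum at time $\zeta_j$, the later increments of $A$ are determined by the later increments of $\alpha$. Their conditional law depends only on $J(\zeta_j)$. The strong Markov property thus yields
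\begin{equation}\label{eq:ladder}
\E_i\big[e^{-\theta(A(\zeta_{2n})-A(0))};\,\zeta_{2n}<\infty\big]\le\eps(\theta)^n.
\end{equation}

The function $A$ is constant on $[\zeta_j+m,\zeta_{j+1})$. So every block over which it increases meets some interval $[\zeta_j,\zeta_j+m]$, and each such interval meets at most two blocks. If $A$ increases over more than $4n$ blocks, it follows that $\zeta_{2n}\le km$. If also $A(km)<B(km)$, then
\[
A(\zeta_{2n})-A(0)\le B(0)-A(0)\le L:=\max_i(b(i)-a(i)).
\]
By \eqref{eq:ladder}, the probability that both happen is at most $e^{\theta L}\eps(\theta)^n$. The same argument applies to $-\beta$ and $-B$. From now on $\eps(\theta)$ denotes the larger of the two resulting functions.

Let $C_l$ be the event that $A((l-1)m)<B((l-1)m)$ and that neither $A$ nor $B$ changes over block $l$. Let $x$ be the midpoint of $A((l-1)m)$ and $B((l-1)m)$, which is $\cF_{(l-1)m}$-measurable. On $C_l$ the process $(x+X,J)$ stays in $\cD$ throughout $[(l-1)m,lm]$. Hence
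\[
\Pr_i(C_l\mid\cF_{(l-1)m})\le p(m).
\]
As $C_l\in\cF_{lm}$, any $j$ prescribed events $C_l$ occur together with probability at most $p(m)^j$.

Suppose that $A(km)<B(km)$, and that $A$ and $B$ each change over at most $4n$ blocks. Then at least $k-8n$ of the events $C_l$ occur. For $8n<k$ we conclude that
\[
r(km)\le2e^{\theta L}\eps(\theta)^n+2^kp(m)^{k-8n}.
\]
Take $n=\lfloor\delta k\rfloor$ with $0<\delta<1/8$, and let $k\to\infty$. This gives
\[
-\gamma'm\le\max\big\{\delta\log\eps(\theta),\ \log2+(1-8\delta)\log p(m)\big\}.
\]
Letting $\theta\to\infty$ and then $\delta\downarrow0$, we obtain $e^{-\gamma'm}\le2p(m)$. Since $m$ is arbitrary, $\gamma'\ge\gamma$.\qed
\end{proof}

\begin{proofrate}
We have $\gamma>0$ by Lemma~\ref{lem:exist} and $\gamma_Q>0$ by irreducibility.

For the lower bound, let $Z^a$ and $Z^b$ start at $a(J(0))$ and $b(J(0))$ and have the same input. By \eqref{eq:map}, \eqref{eq:rev} and \eqref{eq:tau}, for every $y$,
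\begin{align*}
2d(t)&\ge\Pr_\pi(Z^a(t)\le y)-\Pr_\pi(Z^b(t)\le y)\\
&\ge\Pr_\pi\big(X(t)+A(t)<y<X(t)+B(t)\big)=\sum_i\pi_i\,\hat\Pr_{y,i}(\tau>t).
\end{align*}
Thus $2d(t)\ge\pi_*\hat p(t)\ge\pi_*e^{-\gamma t}$, by Lemma~\ref{lem:eff} and submultiplicativity. If $N>1$, take an eigenvector $f$ with $\matQ f=\theta f$ and $\operatorname{Re}\theta=-\gamma_Q$. Normalize it so that $\max_j|f_j|=|f_i|=1$. Then $\sum_j\pi_jf_j=0$, and so $e^{-\gamma_Qt}=|\E_if_{J(t)}|\le2d(t)$.

For the upper bound, fix $0<s<\rho$ and let $m=\delta_{(z,i)}-\Pi$. Let the row vector $v_k$ be the $J$-marginal of $mP_k$. Then $v_k=v_0e^{k\matQ}$, and the entries of $v_0$ sum to zero. By this and Lemma~\ref{lem:eff}, there is a constant $K$, independent of $(z,i)$, with
\[
\|v_k\|_1\le Ke^{-sk},\qquad r(k)\le Ke^{-sk},\qquad k\ge0.
\]
Put $m_k=\sum_jv_k(j)\,\delta_{(a(j),j)}$. Then
\[
mP_n=m_n+(m-m_0)P_n+\sum_{k=0}^{n-1}(m_kP_1-m_{k+1})P_{n-1-k}.
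\]
Each measure in parentheses has zero $J$-marginal, so \eqref{eq:contr} applies to it. Moreover $\|m-m_0\|\le4$ and $\|m_kP_1-m_{k+1}\|\le2\|v_k\|_1$. It follows that
\[
2d(n)\le5Ke^{-sn}+2K^2ne^{-s(n-1)}.
\]
Since $d$ is nonincreasing and $s<\rho$ is arbitrary, the proof is complete.\qed
\end{proofrate}

\begin{remark}
The rate need not be continuous in the barriers, which is why the proof does not perturb them. Let $N=1$ and let $X$ be compound Poisson with jumps $\vartheta$ and $\vartheta-1$, each at rate $1/2$, where $\vartheta\in(0,1)$ is irrational. To stay in $(0,1)$, the free process must follow the rotation by $\vartheta$. Hence $p(t)=e^{-t/2}$ and $\rho=1/2$. The rotation leaves any shorter interval within a bounded number of steps, so for such an interval of positive length $\rho=1$.
\end{remark}

\subsection{Computing the rate}
The matrix that determines the stationary distribution in Section~\ref{sec:comp} also determines $\gamma$.

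\begin{theorem}\label{thm:det}
Suppose that $X$ has no negative jumps and that no $X_i$ is compound Poisson or zero. Then $\matM(s)$ is defined for all $s\ge0$, and $\gamma$ is the smallest positive zero of $\det\matM(s)$. If there is no such zero, then $\gamma=\infty$.
\end{theorem}

\begin{proof}
Now $|\psi_i(\theta)|\to\infty$ for every $i$. The matrix \eqref{eq:K} therefore tends to zero as $\theta\to\infty$. So $\sum_nV_s^n$ converges, and \eqref{eq:fred} holds, for all $s\ge0$.

Define a positive operator on $\fB$ by
\[
(\cU u)_i(z)=\pi_i\,\hat\E_{z,i}\int_0^\tau\frac{u_{J(t)}(Y(t))}{\pi_{J(t)}}\,dt.
\]
By the Markov property, $\|\cU^n\|=\sup_{z,i}\hat\E_{z,i}\tau^n/n!$. By Lemma~\ref{lem:eff}, $\sup_{z,i}\hat\E_{z,i}e^{s\tau}$ is finite for $s<\gamma$ and infinite for $s>\gamma$. Hence $\cU$ has spectral radius $1/\gamma$. The spectral radius of a positive operator on a Banach lattice belongs to its spectrum \cite[Proposition V.4.1]{Schaefer}. So $\gamma$ is the least $s>0$ for which $I-s\cU$ is not invertible, and $\gamma=\infty$ if there is no such $s$.

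Conditioning on the first tick gives $\cU=R+RS\cU$, and therefore
\[
(I-RS)(I-s\cU)=I-R(S+s).
\]
The proof of Theorem~\ref{thm:comp} showed that $I-RS$ is invertible. The result follows from \eqref{eq:fred}.\qed
\end{proof}

For $N=1$ and nonmonotone input, this is Bertoin's description of the decay parameter by the first zero of a scale function in its parameter \cite{Bertoin97}.

\section{L\'evy-driven queues with modulated buffer}\label{sec:queue}
Let $N=2$, $a(1)=a(2)=0$ and $0<b(1)<b(2)$. Suppose that the input is a single L\'evy process, independent of $J$, which has no negative jumps and is not a subordinator. This includes the M/G/1 workload with partial rejection. The Brownian case is the example of \cite[Section 4.1]{DK}.

Put $q=q_{12}+q_{21}$, so that $q_{12}=q\pi_2$, $q_{21}=q\pi_1$ and $\gamma_Q=q$. Let $W^{(0)}$ be the $0$-scale function. For real $\theta$ let $W^{(\theta)}=\sum_{n\ge0}\theta^n(W^{(0)})^{*(n+1)}$, where convolutions are over $[0,z]$. For $\theta\ge0$ this is the $\theta$-scale function \cite[Ch.~8]{Kyprianou}. The series gives $W^{(\theta)}-W^{(\theta')}=(\theta-\theta')W^{(\theta)}*W^{(\theta')}$. Consequently, if
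\begin{equation}\label{eq:shift}
u=cW^{(\theta)}-W^{(\theta)}*(\theta u+f)
\end{equation}
holds for one value of $\theta$, then it holds for all of them, with the same $c$ and $f$.

The family $u=c_1\phi_s^1+c_2\phi_s^2$ satisfies \eqref{eq:shift} on $(0,b(i))$ with $c=c_i$ and $f=su_i+\sum_jq_{ji}u_j$. So does $u=(\Pi_i)$, with $s=0$. Above $b(1)$ the function $u_1$ equals a constant $\chi$, which is $0$ in the first case and $\pi_1$ in the second.

On $(0,b(1))$, choose $\theta=-s$ in the equation for $u_1+u_2$, and $\theta=q-s$ in the equation for $\pi_2u_1-\pi_1u_2$. The convolution terms vanish. With $k_1=c_1+c_2$ and $k_2=\pi_2c_1-\pi_1c_2$, we find that $u$ agrees there with
\[
\tilde u_1=k_1\pi_1W^{(-s)}+k_2W^{(q-s)},\qquad
\tilde u_2=k_1\pi_2W^{(-s)}-k_2W^{(q-s)}.
\]
The pair $\tilde u$ solves the same equations on all of $(0,\infty)$. Subtracting the equations for $u_2$ and $\tilde u_2$, with $\theta=q_{21}-s$, gives $u_2=\tilde u_2+I_s(\tilde u_1-\chi)$ on $(0,b(2))$, where
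\[
I_sf(z)=q_{12}\int_{b(1)}^{z\vee b(1)}W^{(q_{21}-s)}(z-y)f(y)\,dy.
\]
In the coordinates $(k_1,k_2)$, the matrix $\matM(s)$ thus becomes
\[
\tilde\matM(s)=
\begin{pmatrix}
\pi_1W^{(-s)}(b(1))&W^{(q-s)}(b(1))\\[2pt]
\big[\pi_2W^{(-s)}+\pi_1I_sW^{(-s)}\big](b(2))&\big[I_sW^{(q-s)}-W^{(q-s)}\big](b(2))
\end{pmatrix}.
\]
By Theorem~\ref{thm:comp} and right continuity, on $[0,b(1))$ and $[0,b(2))$ respectively,
\begin{align*}
\Pi_1&=k_1\pi_1W^{(0)}+k_2W^{(q)},\\
\Pi_2&=k_1\big(\pi_2W^{(0)}+\pi_1I_0W^{(0)}\big)+k_2\big(I_0W^{(q)}-W^{(q)}\big)-\pi_1I_01,
\end{align*}
where
\[
\begin{pmatrix}k_1\\k_2\end{pmatrix}
=\tilde\matM(0)^{-1}\begin{pmatrix}\pi_1\\ \pi_2+\pi_1(I_01)(b(2))\end{pmatrix}.
\]
These formulas hold for any mean of the input, including zero and $+\infty$. By Theorems~\ref{thm:rate} and~\ref{thm:det}, the exact exponential rate of convergence is $q\wedge\gamma$, where $\gamma$ is the first positive zero of $\det\tilde\matM(s)$, or $\infty$ if there is none.

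\end{document}
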